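# ProbTA with a Decidable Quantitative Premise: Relative Completeness with One Counter, and Tight Bounds without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof rule ProbTA of Li, Han and He bounds the violation probability of a program by covering its violating traces with an automaton. Its completeness proof takes that automaton to be the program itself, so the quantitative premise repeats the original problem. We replace this premise by a finite linear program that never refers to program states.

For programs with fair coins and finitely branching non-determinism, the resulting rule is sound. If the automaton may use guards, one ±1 counter and union bounds, the rule is also complete for every rational threshold, relative to the assertion language and without any termination assumption. It is incomplete without the counter, and incomplete without union bounds.

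Without the counter, the infimum of the provable thresholds is exactly the limit of a widest-path iteration. Coming within ε of the $k$-th iterate takes automata of worst-case size $\Theta(k^{3/2}/\varepsilon^2)$ without union bounds and $\Theta(\log(k/\varepsilon))$ with them. These bounds are for fixed program size, small ε and $k\ge\max(256,2\log_2(1/\varepsilon))$, and do not count the length of guards.

## 1 Introduction

A randomised program is often allowed to fail, provided that it fails rarely. Given a program $P$, a precondition $\varphi_e$, a postcondition $\varphi_f$ and a threshold $\beta$, we write

$$\vdash_\beta\{\varphi_e\}\ P\ \{\varphi_f\}$$

if, from every input satisfying $\varphi_e$ and under every strategy, $P$ terminates outside $\varphi_f$ with probability at most $\beta$.

Trace abstraction [7] verifies a program by covering its traces with automata. Smith, Hsu and Albarghouthi [16] brought it to probabilistic programs. Li, Han and He [10] then gave the rule ProbTA for programs whose random and non-deterministic choices appear in the control flow:

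$$\frac{\mathcal L(P)\subseteq\mathcal L(Q)\cup\mathcal L(A)\qquad \vdash\{\varphi_e\}\,Q\,\{\varphi_f\}\qquad\vdash_\beta\{\varphi_e\}\,\mathcal L(A)\,\{\varphi_f\}}{\vdash_\beta\{\varphi_e\}\,P\,\{\varphi_f\}}$$

Their main result is that this rule is sound and complete [10, Theorems 4.5 and 4.6]. The completeness witness is $Q=\emptyset$ and $A=P$, for which the last premise is as hard as the conclusion.

Their algorithm discharges that premise in another way. It forgets the meaning of the statements in $A$ and computes a maximal reachability probability in a finite Markov decision process (MDP). The later framework of structural abstraction [11] is built on the same bound. The bound separates probability from program semantics, but the completeness theorem of [10] says nothing about it.

We prove a completeness theorem that respects this separation. Our automata, called *modules*, may test assertions anywhere along a trace. They may also update one counter by ±1, and *guess* between several continuations at the price of a union bound. A module is *plain* if it uses neither counter nor guesses. Our contributions are:

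- **Completeness with a decidable quantitative premise** (Theorems 4.4 and 4.5). Every valid judgement with rational $\beta$ has a proof consisting of ordinary Hoare triples and implications, together with one finite linear program. For integer programs with arithmetical statements and specification, first-order arithmetic suffices for the assertions.
- **Necessity of both extensions** (Theorem 4.6). There are almost surely terminating programs with arbitrarily small violation probability for which no counter-free module, and no guess-free module, proves any threshold below 1.
- **The power of counter-free modules** (Theorem 5.1). For every program and specification we define bounds $\mathbb P_0\ge\mathbb P_1\ge\cdots$ by non-probabilistic reachability, with limit $\mathbb P_\infty$. Given an expressive assertion language, plain modules prove every $\beta>\mathbb P_\infty$. No counter-free module proves any $\beta<\mathbb P_\infty$.
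- **Tight sizes** (Theorem 5.2). The threshold $\mathbb P_k+\varepsilon$ has a plain module of size $O(|P|\,k^{3/2}/\varepsilon^2)$ and a counter-free module of size $O(|P|\log(k/\varepsilon))$, not counting guards. One fixed program shows that both are optimal in $k$ and $\varepsilon$ when $\varepsilon\le2^{-9}$ and $k\ge\max(256,2\log_2(1/\varepsilon))$.

Section 2 explains the idea on an example, and Section 3 fixes the model. Section 4 presents the rule and proves it sound and complete. Section 5 studies counter-free modules. Section 6 discusses related work and Section 7 concludes. The size lower bound is proved in the appendix.

## 2 Motivating Example

### 2.1 Gambler's Ruin

**Example 2.1.** Fix an integer $M\ge2$, and let $\oplus$ denote fair probabilistic choice.

```
{X = N ∧ N ≥ 1}
while 0 < X < M·N do
    X := X − 1  ⊕  X := X + 1
done
{X = 0}
```

The program terminates almost surely. From $X=x$ it violates the postcondition with probability $x/(MN)$, so the threshold $1/M$ is valid. We shall see that no finite automaton, bounded as an MDP, proves even the threshold $0.99$. Such an automaton supplies only finitely many intermediate bounds, whereas the number needed grows with $N$.

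### 2.2 Discussion

Represent the probability $x/(MN)$ by its binary digits, and regard a digit 1 in position $n$ as a *token* worth $2^{-n}$. A token can be cut into two halves. It can also be staked on one side of the next coin, in which case it doubles on that side and disappears on the other.

Take $MN=8$.

- At $x=3$ we hold $\frac14+\frac18$. We stake $\frac18$ on the step down and $\frac14$ on the step up. Afterwards we hold $\frac14$ or $\frac12$, as required.
- At $x=4$ we hold $\frac12$. We cut it into $\frac18+\frac1{16}$ for the step down and $\frac14+\frac1{16}$ for the step up. Afterwards we hold $\frac14+\frac18$ or $\frac12+\frac18$.

Tokens never have to be merged. Each token can therefore be followed by one run of a non-deterministic automaton, which stores the position $n$ in a counter. Cutting is a guess between the two halves, and a violating trace must end with a token worth 1. Conservation of total worth can be checked on the finite graph of the automaton, without knowing what the program computes.

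## 3 Preliminaries

*Programs and PCFA.* As in [10], a program is identified with its probabilistic control-flow automaton (PCFA) $P=(L,\Sigma,\delta,\ell_0,\ell_e)$. This is a deterministic finite automaton with no edge leaving $\ell_e$. Each label denotes a partial function on program states. A *coin location* has exactly two outgoing edges, left and right, which act as skip and have probability $\frac12$ each. All other branching is non-deterministic. We write $|P|$ for the number of locations and edges.

A *fork* is a location with at least two outgoing edges. In a PCFA translated from a program, the labels leaving a fork are tests or choice labels, so they do not change the state. We also assume that $\ell_0$ has no incoming edge, and that an edge leaving a fork is the only edge into its target. Inserting skip edges achieves this at a constant factor in size.

*Configurations.* Fix $P$ and $(\varphi_e,\varphi_f)$. A configuration $c=(\ell,s)$ is *initial* if $\ell=\ell_0$ and $s\models\varphi_e$. It is *bad* if $\ell=\ell_e$ and $s\not\models\varphi_f$. A *violating path* is a finite execution ending in a bad configuration, and $V(c)$ is the set of traces of violating paths from $c$.

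A coin configuration $c$ has successors $c_L$ and $c_R$. For a function $f$ from configurations to $[0,1]$, put

$$\bar f(c)=\tfrac12\big(f(c_L)+f(c_R)\big),\qquad f^{\rm in}=\sup\{f(c): c\text{ initial}\}.$$

Empty suprema are 0 and empty minima are 1.

*Problem.* Let $v(c)$ be the supremum, over strategies, of the probability of reaching a bad configuration from $c$. The judgement $\vdash_\beta\{\varphi_e\}P\{\varphi_f\}$ means $v^{\rm in}\le\beta$. This is Equation (1) of [10], with the maximum over inputs read as a supremum.

*Supermartingales and Menus.* A *supermartingale* is a function $f$ from configurations to $[0,1]$ such that:

- $f=1$ on bad configurations;
- $f$ does not increase along non-coin steps;
- $f\ge\bar f$ on coin configurations.

**Fact 3.1.** The function $v$ is the least supermartingale, and $v=\bar v$ on coin configurations.

This is standard. The optimal probability of violating within $j$ steps obeys the Bellman recursion and is attained with finite memory. It lies below every supermartingale by induction on $j$, and it increases to $v$.

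A *menu* for $f$ is a finite set $\mathcal M\subseteq[0,1]^2$ such that every coin configuration $c$ has a pair $(a,b)\in\mathcal M$ with

$$f(c_L)\le a,\qquad f(c_R)\le b,\qquad \tfrac12(a+b)\le f(c).\tag{1}$$

We call $\frac12(a+b)$ the *midpoint* of the pair.

*Assertions.* Like [10], we fix no assertion language. An assertion is any set of valuations, and our negative results hold in this generality. For the positive results we say which languages suffice.

Following Cook [6], call a language *expressive* if it contains the specification, is closed under Boolean operations, and expresses backward reachability. The last condition means that it defines the states from which a given assertion is reachable, in any non-probabilistic control-flow automaton built from the labels of $P$ and tests of assertions.

## 4 The Proof Rule

### 4.1 Modules and Their Structural Bound

Let $n$ be a fresh integer variable, the *counter*.

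**Definition 4.1 (Module).** A module $A$ for $P$ is a finite directed graph. Each node lies over a location of $P$, and the initial node $q_0$ lies over $\ell_0$. Each edge $e$ has a *shift* $\mathrm{sh}(e)\in\{-1,0,1\}$. There are three kinds of node.

- The edges of a *step node* over $\ell$ lie over distinct edges of $P$ leaving $\ell$. An edge over $(\ell,\sigma,\ell')$ leads to a node over $\ell'$. Step nodes over $\ell_e$ are *accepting*.
- The edges of a *split node* stay over the same location. They carry pairwise exclusive *guards*, which are assertions over the program variables and $n$. A split node without edges is *dead*.
- The edges of a *guess node* stay over the same location and are unguarded.

Edges of split and guess nodes are *silent*. The module is *counter-free* if all shifts are 0, *guess-free* if it has no guess node, and *plain* if both hold. Its *size* is its number of nodes and edges.

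A *run* moves through triples $(q,s,n)$. A step edge executes its label on $s$, a guarded edge requires its guard, and every edge then adds its shift to $n$. The trace of a run consists of the labels of its step edges. A run *accepts* if it ends at an accepting node with $n=0$.

We say that $A$ *covers* $P$ if, for each initial configuration $(\ell_0,s)$, every trace in $V(\ell_0,s)$ is accepted from $(q_0,s,0)$. This non-probabilistic condition plays the role of the first two premises of ProbTA: whatever $A$ does not accept must be non-violating.

The *structural bound* $U(A)$ is defined by a linear program with one variable $u_q\ge0$ per node. For an edge $e$ with target $q'$, write $u(e)=2^{-\mathrm{sh}(e)}u_{q'}$. With $e$ ranging over the edges leaving $q$, the constraints are:

| Node $q$ | Constraint |
|---|---|
| accepting node | $u_q\ge1$ |
| step node over a coin location | $u_q\ge\frac12\sum_e u(e)$ |
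| other step node, or split node | $u_q\ge u(e)$ for each $e$ |
| guess node | $u_q\ge\sum_e u(e)$ |

Then $U(A)$ is the least feasible value of $u_{q_0}$, or $\infty$ if there is none. It ignores all guards and the meaning of all statements, and it is computable in polynomial time. Our rule is

$$\frac{A\text{ covers }P\qquad U(A)\le\beta}{\vdash_\beta\{\varphi_e\}\ P\ \{\varphi_f\}}\tag{ProbTA-LP}$$

When both premises hold, we say that $A$ *proves* $\beta$.

For a plain module, this is the usual linear program for maximal reachability, so $U(A)$ is the MDP upper bound of [10]. Suppose a ProbTA proof splits the inputs into finitely many cases and bounds each violating automaton as an MDP. Taking products with $P$ and adding an initial split node turns it into a plain module. All our negative results therefore apply to such proofs.

### 4.2 Covering by Hoare Triples

Covering can be certified locally. Attach to each node $q$ an assertion $B_q$, read as "some run is at $q$ with counter $n$". For an edge $e$ leaving $q$ with guard $H$ (True if there is none), put

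$$B_e=(B_q\wedge H)[\,n-\mathrm{sh}(e)\,/\,n\,],\qquad E_q=B_q\wedge\bigwedge_{e\text{ silent, into }q}\neg B_e .$$

**Lemma 4.2.** Suppose that silent edges have non-negative shifts and that every silent cycle has positive total shift. Then $A$ covers $P$ if the following are valid.

- (H1) $B_q\Rightarrow n\ge0$, for every node $q$.
- (H2) $\varphi_e\wedge E_{q_0}\Rightarrow n=0$, and $\varphi_e\Rightarrow\neg E_q$ for every other node $q$ over $\ell_0$.
- (H3) $\{\bigwedge_e\neg B_e\}\ \sigma\ \{\neg E_q\}$, for every edge $(\ell,\sigma,\ell')$ of $P$ and node $q$ over $\ell'$. Here $e$ ranges over the edges into $q$ that lie over $(\ell,\sigma,\ell')$.
- (H4) $\neg\varphi_f\wedge n=0\Rightarrow\bigvee_{q\text{ accepting}}B_q$.

*Proof.* Consider an execution with trace $\tau$ from an initial configuration $(\ell_0,s_0)$ to $(\ell,s)$. Let $q$ lie over $\ell$ and let $B_q(s,n)$ hold. We show by induction on $|\tau|$ that some run with trace $\tau$ leads from $(q_0,s_0,0)$ to $(q,s,n)$, and that every triple on it satisfies the assertion of its node.

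Starting at $(q,s,n)$, follow backwards silent edges $e$ for which $B_e$ holds, as long as possible. By (H1) and the assumption on shifts, this stops at a triple $(q',s,n')$ satisfying $E_{q'}$.

If $\tau$ is empty, (H2) shows that this triple is $(q_0,s_0,0)$. Otherwise (H3) gives an edge $e$ into $q'$, lying over the last edge of the execution, such that $B_e$ holds in the preceding state with counter $n'$. The induction hypothesis applies to the source of $e$.

Finally, apply this claim and (H4) at the end of a violating path. ∎

### 4.3 Soundness and Completeness

Soundness and all our lower bounds rest on one lemma.

**Lemma 4.3.** Let a module $A$ with $m$ nodes prove $\beta$. Then there is a supermartingale $f$ with $f^{\rm in}\le\beta$ such that:

- (a) if $A$ is guess-free, $f$ takes finitely many values in $[a,1]$ for every $a>0$;
- (b) if $A$ is counter-free, $f$ takes at most $2^m+1$ values;
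- (c) if $A$ is plain, $f$ has a menu with at most $m+2$ pairs.

*Proof.* Fix a feasible $u$ with $u_{q_0}\le\beta$. A *token* is a pair $(q,n)$, and its *worth* is $2^{-n}u_q$. The worth $\omega(S)$ of a set of tokens is the sum of their worths. If $A$ is counter-free, we admit only tokens with $n=0$. If $A$ is guess-free, we admit only sets with at most one token.

An admissible set $S$ of tokens over $\ell$ *serves* $c=(\ell,s)$ if every trace in $V(c)$ is accepted from $(q,s,n)$ for some $(q,n)\in S$. Define

$$f(c)=\inf\big(\{1\}\cup\{\omega(S):S\text{ serves }c\}\big).$$

The set $\{(q_0,0)\}$ serves every initial configuration, so $f^{\rm in}\le\beta$. Statement (a) holds because only finitely many numbers $2^{-n}u_q$ lie in $[a,1]$. Statement (b) holds because there are at most $2^m$ admissible sets.

Let $S$ serve $c$. Let $S'$ be the set of tokens at step nodes that are reachable from $S$ by zero or more silent moves in state $s$. Then $S'$ is admissible and serves $c$.

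We claim that $\omega(S')\le\omega(S)$. Any finite subset of $S'$ is the set of leaves of a finite forest of silent moves with distinct roots in $S$. In this forest a split token has at most one child, and the children of a guess token use distinct edges. By the constraints, each inner token is worth at least the sum of its children. The claim follows.

If $c$ is bad, the empty trace is accepted from $S'$. So $S'$ contains an accepting node with $n=0$, and $\omega(S)\ge1$. Hence $f(c)=1$.

If $c$ steps to $c'$ with label $\sigma$, the set $S_\sigma$ of $\sigma$-successors of $S'$ serves $c'$. The constraints give $\omega(S_\sigma)\le\omega(S')$ at a non-coin location, and $\frac12(\omega(S_L)+\omega(S_R))\le\omega(S')$ at a coin location. Taking the infimum over $S$ shows that $f$ is a supermartingale.

For (c), take the pairs $(0,0)$ and $(1,1)$, and one pair for each step node over a coin location. The latter consists of the $u$-values of the node's left and right successors, capped at 1, with 0 for a missing edge. If $f(c)=1$, then $(1,1)$ satisfies (1). Otherwise the infimum is attained by some $S$. Then $S'$ is empty or a single step node, and the corresponding pair satisfies (1). ∎

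**Theorem 4.4 (Soundness).** If a module proves $\beta$, then $\vdash_\beta\{\varphi_e\}P\{\varphi_f\}$.

*Proof.* Lemma 4.3 and Fact 3.1 give $v^{\rm in}\le f^{\rm in}\le\beta$. ∎

**Theorem 4.5 (Completeness).** Let $\beta\in[0,1]$ be rational with denominator $\mathrm{den}(\beta)$, and suppose $\vdash_\beta\{\varphi_e\}P\{\varphi_f\}$. Then there is a module $A$ with $U(A)\le\beta$, together with assertions satisfying the hypotheses of Lemma 4.2.

The module has at most $9|L|+2\,\mathrm{den}(\beta)$ nodes. Apart from its guards, it depends only on $\beta$ and the graph of $P$. If the variables are integers, and the labels and specification are definable in first-order arithmetic, then so are all guards and assertions.

*Proof.* We give the construction for any supermartingale $f$ with $f^{\rm in}\le\beta$. The theorem is the case $f=v$.

*Step 1: amounts.* To each configuration $c=(\ell,s)$ we assign an incoming amount $x$ and outgoing amounts $y_1,y_2$:

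$$x(c)=\begin{cases}\max(\beta,f(c))&\text{if }\ell=\ell_0,\\ \max(f(\ell^-,s),f(c))&\text{if an edge leads to $\ell$ from a non-coin fork }\ell^-,\\ f(c)&\text{otherwise,}\end{cases}$$

$$(y_1,y_2)(c)=\begin{cases}(f(c_L)/2,\ f(c_R)/2)&\text{if $\ell$ is a coin location},\\ (f(c'),0)&\text{if $\ell$ has one outgoing edge and $c$ steps to }c',\\ (f(c),0)&\text{otherwise.}\end{cases}$$

Then $x\ge f\ge y_1+y_2$. By the conventions on forks, every step $c\to c'$ satisfies

$$x(c')=\begin{cases}y_1(c)&\text{for a non-coin step},\\ 2y_1(c)&\text{for a left step},\\ 2y_2(c)&\text{for a right step}.\end{cases}\tag{2}$$

*Step 2: digits.* For $a\in[0,1]$ and $n\in\mathbb Z$, let

$$\mathrm{bit}_n(a)=\lfloor2^na\rfloor-2\lfloor2^{n-1}a\rfloor\in\{0,1\}.$$

This vanishes for $n<0$. Also $\mathrm{bit}_0(1)=1$ and $\mathrm{bit}_{n+1}(a/2)=\mathrm{bit}_n(a)$. At a given configuration put

$$r_n=\lfloor2^nx\rfloor-\lfloor2^ny_1\rfloor-\lfloor2^ny_2\rfloor\ge0,\qquad\rho_n=\min(r_n,2).$$

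By definition, $\mathrm{bit}_n(x)+2r_{n-1}=\mathrm{bit}_n(y_1)+\mathrm{bit}_n(y_2)+r_n$. It follows that

$$\mathrm{bit}_n(x)+2\rho_{n-1}\ \ge\ \mathrm{bit}_n(y_1)+\mathrm{bit}_n(y_2)+\rho_n.\tag{3}$$

Indeed, if $r_{n-1}\le2$, use the identity and $\rho_n\le r_n$. Otherwise the left side is at least 4 and the right side at most 4.

*Step 3: nine nodes per location.* Over each location we place the following nodes, where $i\in\{1,2\}$.

| Node | Kind | Assertion $B$ |
|---|---|---|
| $\mathsf{In}$ | split | $\mathrm{bit}_n(x)=1$ |
| $\mathsf{Half}_i$, $\mathsf{Half}'_i$ | split | $\rho_{n-1}\ge i$ |
| $\mathsf{Out}_i$ | step | $\mathrm{bit}_n(y_i)=1$ |
| $\mathsf{Cut}_i$ | guess | $\rho_n\ge i$ |

Call the five split nodes *sources* and the other four *sinks*, and order both groups. A node is *active* when its assertion holds. The edges are as follows.

- Each source has an edge of shift 0 to each sink. Its guard says that, for some $j$, these are the $j$-th active source and the $j$-th active sink. The guards at one source are exclusive.
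- $\mathsf{Cut}_i$ has edges of shift $+1$ to $\mathsf{Half}_i$ and $\mathsf{Half}'_i$.
- Over a non-coin location, $\mathsf{Out}_1$ has an edge of shift 0 over each outgoing edge of $P$.
- Over a coin location, $\mathsf{Out}_1$ has only the left edge and $\mathsf{Out}_2$ only the right edge, both of shift $-1$.

Every step edge leads to the node $\mathsf{In}$ of its target location. Setting $u=1$ on all these nodes satisfies their constraints. At $\mathsf{Cut}_i$ the constraint reads $1\ge\frac12+\frac12$, and at a coin it reads $1\ge\frac12\cdot2$.

*Step 4: the initial tokens.* Put $\beta_0=\beta$ and $\beta_{j+1}=2(\beta_j-\lfloor\beta_j\rfloor)$. Then $\lfloor\beta_j\rfloor=\mathrm{bit}_j(\beta)$, and the $\beta_j$ take at most $2\,\mathrm{den}(\beta)$ values.

For each such value $a$, add a guess node $\mathsf G_a$ over $\ell_0$ with assertion $n\ge0\wedge\beta_n=a$. It has an edge of shift $+1$ to $\mathsf G_{2(a-\lfloor a\rfloor)}$. If $a\ge1$, it also has an edge of shift 0 to $\mathsf{In}$. The initial node is $\mathsf G_\beta$. The values $u_{\mathsf G_a}=a$ satisfy the constraints, so $U(A)\le\beta$.

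*Step 5: the Hoare conditions.* Silent shifts are non-negative, and every silent cycle contains an edge of shift $+1$. Condition (H1) is immediate.

By (3), there are at least as many active sources as active sinks, so $E_q$ is false for every sink $q$. It is also false for $\mathsf{Half}_i$ and $\mathsf{Half}_i'$, since they are active at $n$ exactly when $\mathsf{Cut}_i$ is active at $n-1$. Only the nodes $\mathsf{In}$ and $\mathsf G_a$ remain.

- For (H2), $E_{\mathsf G_a}$ forces $n=0$ and hence $a=\beta$. Under $\varphi_e$ we have $x=\beta$ at $\ell_0$, so an active $\mathsf{In}$ is fed by $\mathsf G_{\beta_n}$.
- For (H3), only $\mathsf{In}$ matters, as $\ell_0$ has no incoming edge. Suppose $\mathsf{In}$ is active at $n$ after a step. By (2), the corresponding node $\mathsf{Out}_i$ was active before the step: at $n$ for a non-coin step, and at $n+1$ for a coin step.
- For (H4), a bad configuration has $y_1=1$, so the accepting node $\mathsf{Out}_1$ is active at $n=0$.

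*Step 6: definability.* For rational $r\ge0$, we have $v(c)>r$ exactly when there is a finite set of violating paths from $c$, any two of which first diverge at a coin, with total probability above $r$. Under the stated hypotheses this is a formula of first-order arithmetic. Hence the digits of $x,y_1,y_2$ and the numbers $\rho_n$ are definable. The assertions of the nodes $\mathsf G_a$ are eventually periodic in $n$, so they are definable too. ∎

### 4.4 Both Extensions Are Needed

**Theorem 4.6.** For every $M\ge2$, the program of Example 2.1 has violation probability $1/M$. Yet no counter-free module and no guess-free module proves any $\beta<1$ for it.

*Proof.* The value $1/M$ is the classical gambler's ruin formula. Suppose that such a module proves some $\beta<1$, and take $f$ from Lemma 4.3. By (a) or (b), $f$ has finitely many values in $[\frac{1-\beta}{2M},1]$.

Fix $N$, and let $g(x)$ be the value of $f$ at the loop head with $X=x$. Then $g(MN)=1$ and $g(N)\le\beta$. Moreover $g(x)\ge\frac12(g(x-1)+g(x+1))$ for $0<x<MN$, so the increments $g(x+1)-g(x)$ are non-increasing.

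The increments with $x\ge N$ sum to at least $1-\beta$. Hence each increment with $x<N$ is at least $\frac{1-\beta}{MN}$. So the values $g(x)$ for $N/2\le x\le N$ are distinct and at least $\frac{1-\beta}{2M}$. Since $N$ is arbitrary, this is a contradiction. ∎

## 5 The Power of Counter-Free Modules

### 5.1 Framework

We use the widest-path operator, which Phalakarn, Takisaka, Haas and Hasuo [14] introduced for finite stochastic games. In our setting it reads

$$(Wg)(c)=\sup_{\pi\text{ violating path from }c}\ \ \min_{d\text{ coin configuration on }\pi}\ \bar g(d).$$

Put $w_{-1}=1$ and $w_k=Ww_{k-1}$. Since $W$ is monotone, this sequence is non-increasing. Define

$$\mathbb P_k=w_k^{\rm in},\qquad\mathbb P_\infty=\inf_k\mathbb P_k.$$

Thus $w_0$ indicates whether a violation is possible at all. Informally, $w_k$ is the best bound available to a prover who may insist that $k$ tosses of her choice are fair, while an adversary decides all the others.

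**Theorem 5.1.** For every program and specification:

1. every $\beta>\mathbb P_\infty$ is proved by a plain module, with guards in any expressive language;
2. no $\beta<\mathbb P_\infty$ is proved by a counter-free module.

**Theorem 5.2.**

1. Let $k\ge1$ and $0<\varepsilon\le\frac12$. Then $\mathbb P_k+\varepsilon$ is proved by a plain module of size $O(|P|\,k^{3/2}/\varepsilon^2)$, and by a counter-free module of size $O(|P|\log(k/\varepsilon))$. The guards can be taken in any expressive language.
2. There is a fixed program with the following property. For $\varepsilon\le2^{-9}$ and $k\ge\max(256,2\log_2(1/\varepsilon))$, it has a specification with $v^{\rm in}=\mathbb P_k=\frac12$ for which proving $\frac12+\varepsilon$ requires $\Omega(k^{3/2}/\varepsilon^2)$ nodes in a plain module, and $\Omega(\log(k/\varepsilon))$ nodes in a counter-free module.

All implied constants are absolute.

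Theorem 5.1(1) follows from Theorem 5.2(1). We prove the other three statements in turn.

### 5.2 The Limit of Counter-Free Proofs

**Lemma 5.3.** If a supermartingale $f$ takes $m$ values, then for all $k\ge0$,

$$w_k\le f+(1-2^{-m})^{\lfloor k/m\rfloor}.$$

*Proof.* Let the values be $a_1<\dots<a_m$. Let $\xi_k(i)$ be the supremum of $\max(0,w_k(c)-f(c))$ over all $c$ with $f(c)\le a_i$, and put $\xi_k(0)=0$. These numbers are non-increasing in $k$. We claim that

$$\xi_{k+1}(i)\le\tfrac12\big(\xi_k(m)+\xi_k(i-1)\big).\tag{4}$$

Let $f(c)\le a_i$. We may assume $f(c)<1$. Every violating path from $c$ ends where $f=1$, so it has a first step $d\to d'$ with $f(d')>f(c)$. Then $f(d)\le f(c)<f(d')$, so $d$ is a coin configuration.

Since $\bar f(d)\le f(d)$, the other successor of $d$ has value below $f(d)$, and hence at most $a_{i-1}$. Therefore

$$\bar w_k(d)\le f(c)+\tfrac12\big(\xi_k(m)+\xi_k(i-1)\big).$$

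Every violating path from $c$ contains such a $d$, so the same bound holds for $w_{k+1}(c)$. This proves (4).

Induction on $i$ now gives $\xi_{k+i}(i)\le(1-2^{-i})\,\xi_k(m)$. Take $i=m$ and iterate, starting from $\xi_0(m)\le1$. ∎

*Proof of Theorem 5.1(2).* If a counter-free module proves $\beta$, Lemma 4.3(b) gives a finite-valued supermartingale $f$ with $f^{\rm in}\le\beta$. The error in Lemma 5.3 tends to 0 uniformly over configurations, so $\mathbb P_\infty\le\beta$. ∎

### 5.3 Constructing Small Modules

Rounding every iterate to a grid of mesh $\varepsilon/k$ would give a menu of about $k^2/\varepsilon^2$ pairs. We do better by rounding a pair $(a,b)$ more coarsely when $|a-b|$ is large. A convex potential absorbs the extra error.

**Lemma 5.4.** Let $k\ge1$ and $0<\varepsilon\le\frac12$. There is a supermartingale $f\le w_k+\varepsilon$ with a menu $\mathcal M$ of $O(k^{3/2}/\varepsilon^2)$ pairs, including $(0,0)$ and $(1,1)$, such that:

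- every value of $f$ is the midpoint of a pair in $\mathcal M$;
- every value of $f$ is a multiple of $2^{-\gamma}$, for an integer $\gamma=O(\log(k/\varepsilon))$;
- the level sets of $f$ are definable in any expressive language.

*Proof.* Let $J$ be the least integer with $4^J\ge k$, and $K$ the least power of two with $K\ge16/\varepsilon$. For $0\le j\le J$ put $p_j=4^{-j}/K$ and

$$\mathcal M_j=\{(a,b)\in(p_j\mathbb Z\cap[0,1])^2:\ |a-b|\le2^{1-j}\}.$$

Then $|\mathcal M_j|\le(4^jK+1)(2^{j+2}K+1)$. So the union $\mathcal M'$ of these sets has $O(8^JK^2)=O(k^{3/2}/\varepsilon^2)$ pairs.

*Rounding.* Let $\mathrm{cost}(a,b)$ be the least midpoint of a pair in $\mathcal M'$ that dominates $(a,b)$ componentwise. This function is monotone, and

$$\tfrac{a+b}2\le\mathrm{cost}(a,b)\le\tfrac{a+b}2+\tfrac\varepsilon4\Big(\tfrac1k+(a-b)^2\Big).\tag{5}$$

To see the upper bound, take the largest $j\le J$ with $|a-b|\le2^{-j}$, and round $a$ and $b$ up to $p_j\mathbb Z$. The resulting pair is in $\mathcal M_j$, and the midpoint grows by at most $p_j$. If $j=J$, then $p_j\le\varepsilon/(16k)$. If $j<J$, then $4^{-j}<4(a-b)^2$, so $p_j\le\frac\varepsilon4(a-b)^2$.

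*The supermartingale.* Define $W'$ like $W$, with $\mathrm{cost}(g(d_L),g(d_R))$ in place of $\bar g(d)$. Put $f_{-1}=1$, $f_i=W'f_{i-1}$ and $f=f_k$. The sequence is non-increasing. Its values are midpoints of pairs in $\mathcal M'$, and hence multiples of $2^{-\gamma}:=p_J/2$.

By the path definition, $f=1$ on bad configurations, and $f$ does not increase along non-coin steps. At a coin configuration,

$$f(c)=\min\Big(\mathrm{cost}\big(f_{k-1}(c_L),f_{k-1}(c_R)\big),\ \max\big(f(c_L),f(c_R)\big)\Big).$$

If the first term is the minimum, the pair attaining that cost satisfies (1), because $f\le f_{k-1}$. Otherwise $(f(c),f(c))$ satisfies (1). So $f$ is a supermartingale. Adding to $\mathcal M'$ the pair $(a,a)$ for each of its midpoints $a$ gives the menu $\mathcal M$.

*The error.* Let $\theta(x)=x-2\varepsilon x(1-x)$. It fixes 0 and 1, and its slope on $[0,1]$ lies in $[0,2]$. Moreover

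$$\theta\big(\tfrac{a+b}2\big)=\tfrac12\big(\theta(a)+\theta(b)\big)-\tfrac\varepsilon2(a-b)^2.$$

Together with (5), this gives

$$\theta(\mathrm{cost}(a,b))\le\tfrac12\big(\theta(a)+\theta(b)\big)+\tfrac\varepsilon{2k}.$$

The function $\theta$ commutes with the minima and suprema in $W'$, and $f_0=w_0$. By induction, $\theta\circ f_i\le w_i+i\varepsilon/(2k)$. Hence $f\le\theta\circ f+\varepsilon/2\le w_k+\varepsilon$.

*Definability.* Let $a>0$. Replace each coin of $P$ by the test $\mathrm{cost}(f_{i-1}(c_L),f_{i-1}(c_R))\ge a$, followed by a non-deterministic choice. Then $\{f_i\ge a\}$ is the set of configurations from which this non-probabilistic program can reach a bad configuration. The test is a Boolean combination of level sets of $f_{i-1}$, so induction on $i$ applies. ∎

*Proof of Theorem 5.2(1).* Take $f$, $\mathcal M$ and $\gamma$ from Lemma 5.4, so that $f^{\rm in}\le\mathbb P_k+\varepsilon$.

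*The plain module.* Let $R$ be the set of midpoints of pairs in $\mathcal M$, and let $\lfloor a\rfloor_R$ be the largest element of $R$ not above $a$. Order $\mathcal M$, and let $\mathrm{sel}(c)$ be the first pair satisfying (1) at the coin configuration $c$. For each location $\ell$ and each $a\in R$, create a node $(\ell,a)$ with $u=a$.

- If $\ell\ne\ell_e$ is not a coin location, $(\ell,a)$ is a step node. It has an edge to $(\ell',a)$ over each edge of $P$ from $\ell$ to $\ell'$.
- The node $(\ell_e,1)$ is accepting, and the other nodes $(\ell_e,a)$ are dead.
- If $\ell$ is a coin location, $(\ell,a)$ is a split node. For each $\mu\in\mathcal M$ with midpoint $a$, an edge guarded by $\mathrm{sel}=\mu$ leads to a step node $(\ell,\mu)$ with $u=a$. If $a>0$, the remaining case leads to $(\ell,a')$, where $a'$ is the next smaller element of $R$.
- For $\mu=(a_1,a_2)$, the node $(\ell,\mu)$ has its left edge to $(\ell_L,\lfloor a_1\rfloor_R)$ and its right edge to $(\ell_R,\lfloor a_2\rfloor_R)$.

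The initial node is $(\ell_0,f^{\rm in})$. The given $u$ is feasible, and the size is $O(|P|\,|\mathcal M|)$.

Along any execution from an initial configuration, the run enters each configuration $c=(\ell,s)$ at a node $(\ell,a)$ with $f(c)\le a$. Non-coin steps preserve this invariant. At a coin, the run descends to the midpoint of $\mathrm{sel}(c)$, which is at most $f(c)$, and (1) restores the invariant after the toss. At a bad configuration the invariant forces $a=1$. So the module covers $P$.

*The module with guesses.* Apply the construction of Theorem 4.5 to $f$ and $\beta=f^{\rm in}$. The amounts $y_i$ are multiples of $2^{-\gamma-1}$, so $\mathsf{Out}_i$ is active only when $n\le\gamma+1$.

The accepting runs built in Lemma 4.2 visit only active nodes. Each of their silent segments ends at some $\mathsf{Out}_i$ and never decreases the counter. They therefore keep $0\le n\le\gamma+1$.

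We can thus store the counter in the nodes. For $n$ in this range, take copies $(q,n)$ of the nine nodes per location, and the copies $(\mathsf G_{\beta_n},n)$. Substitute $n$ into the guards, redirect each edge according to its shift, and drop edges whose target does not exist. Then set all shifts to 0, and make the copies of accepting nodes with $n\ne0$ dead.

This module is counter-free, covers $P$, and has size $O(|P|\gamma)$. The values $u_{(q,n)}=2^{-n}u_q$ are feasible.

In both modules, the guards are Boolean combinations of level sets of $f$ and their preimages under single labels. ∎

### 5.4 A Complete Class, and Optimality

Let $\nu_k(c)$ be the supremum, over strategies, of the probability that an execution from $c$ makes more than $k$ visits to coin configurations with $0<v<1$.

**Corollary 5.5.** For $k\ge1$ we have $v^{\rm in}\le\mathbb P_k\le v^{\rm in}+\nu_k^{\rm in}$. Hence, if $\nu_k^{\rm in}\to0$, plain modules prove every $\beta>v^{\rm in}$.

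*Proof.* The first inequality follows from Theorems 4.4 and 5.2(1). For the second, we show $w_k\le v+\nu_k$ by induction, starting from $\nu_{-1}=1$.

Assume $v(c)<1$, and take a violating path from $c$. Since $v$ does not increase along non-coin steps, the path has a first coin configuration $d$, and $0<v(d)\le v(c)<1$. Therefore

$$\bar w_{k-1}(d)\le\bar v(d)+\bar\nu_{k-1}(d)=v(d)+\nu_k(d)\le v(c)+\nu_k(c).$$

This bounds $w_k(c)$. The last assertion now follows from Theorem 5.1(1). ∎

By Markov's inequality, the hypothesis holds whenever the expected number of tosses is bounded uniformly over inputs and strategies.

For the lower bounds, consider the following program over a bit string $t$. The *density* of $t$ is its fraction of ones.

```
{|t| = 2^k ∧ density(t) ≤ 1/2}
while |t| > 1 do
    t := leftHalf(t)  ⊕  t := rightHalf(t)
done
{t = "0"}
```

Its violation probability from $t$ is the density of $t$. It tosses $k$ coins, so $v^{\rm in}=\mathbb P_k=\frac12$ by Corollary 5.5.

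**Lemma 5.6.** Let $\varepsilon\le2^{-9}$ and $k\ge\max(256,2\log_2(1/\varepsilon))$. If $f$ is a supermartingale for this program with $f^{\rm in}\le\frac12+\varepsilon$, then every menu for $f$ has more than $2^{-30}\lfloor k/4\rfloor^{3/2}/\varepsilon^2$ pairs.

The proof is in Appendix A.

*Proof of Theorem 5.2(2).* Let a module with $m$ nodes prove $\frac12+\varepsilon$. If it is plain, Lemma 4.3(c) gives a menu with at most $m+2$ pairs. If it is counter-free, Lemma 4.3(b) gives a menu with at most $(2^m+1)^2$ pairs, namely all pairs of values of $f$. Apply Lemma 5.6 in both cases. ∎

## 6 Related Work

*Probabilistic Trace Abstraction.* The closest work is that of Li, Han and He [10], from which we take the program model, the MDP bound and splitting on inputs. Li et al. [11] develop that bound into a general abstraction-refinement framework. Theorems 4.6, 5.1 and 5.2 limit what any finite refinement automaton can achieve with this bound, and Theorem 4.5 gives an extension that is complete. The rule of Smith et al. [16] uses union bounds and automata annotated with failure probabilities. Hermanns et al. [8] refine predicate abstractions rather than sets of traces.

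*Expectation-Based Rules.* Supermartingales and expectation invariants give complete rules for upper bounds [13, 17], including completeness relative to arithmetic [4, 12]. Their premises compare numerical functions of the program state. We use supermartingales in our proofs, but the quantitative premise of our rule is a finite linear program that does not involve the state.

*Union Bounds and Credits.* Union bounds are the basis of the logic of Barthe et al. [3]. Our tokens resemble the error credits of Eris [2], which can be split and distributed over the outcomes of a sample. Those credits are real-valued and can be merged, whereas a token is a node with a counter value and is never merged. Allocating dyadic pieces from a binary expansion is the idea behind the Kraft–Chaitin construction [5]. Inequality (3) is a bounded-carry form of it.

*Limits of Finite Abstraction.* Huth, Piterman and Wagner [9] identify a fragment of PCTL for which finite three-valued abstractions of Markov chains are complete. Sin'ya [15] studies when the density of a language can be approximated by regular languages. Corollary 5.5 is in the spirit of the approximation schemes for decisive Markov chains [1]. Phalakarn et al. [14] prove that their widest-path iteration converges to the true value on finite games. On infinite-state programs, $\mathbb P_\infty$ can exceed the violation probability, and Theorem 5.1 identifies it as the limit of counter-free proofs.

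## 7 Conclusion

The quantitative premise of ProbTA can be replaced by a finite linear program without losing relative completeness, provided that modules have guards, one counter and union bounds. Neither the counter nor union bounds can be dropped. For counter-free modules, we determined the infimum of the provable thresholds and the worst-case size needed to approach each widest-path iterate.

Our completeness theorem gives no algorithm for finding guards, and our size bounds do not count their length. Theorem 5.1 does not decide whether the threshold $\mathbb P_\infty$ itself has a counter-free proof.

## A Proof of Lemma 5.6

We build a string on which a small menu accumulates too much rounding error. Put

$$J=\lfloor k/4\rfloor,\qquad p=\frac{32\varepsilon}{J},\qquad D=\Big\lfloor\frac{\sqrt J}{512\,\varepsilon}\Big\rfloor,\qquad\Delta=2Dp.$$

The hypotheses give $J\ge64$ and

$$p\le\frac\varepsilon2,\qquad D\ge\frac{\sqrt J}{1024\,\varepsilon},\qquad\Delta\le\frac1{8\sqrt J}\le\frac1{64},\qquad64\varepsilon\Delta^2\le\frac p{32}.$$

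Suppose that $f$ has a menu $\mathcal M$ with $|\mathcal M|\le\varepsilon D^3$. We derive a contradiction. This proves the lemma, since $\varepsilon D^3\ge2^{-30}J^{3/2}/\varepsilon^2$.

### A.1 Two Ways of Combining Strings

Write $f(t)$ for the value of $f$ at the loop head. For $x\in[0,1]$, let $h_d(x)$ be the least density of a string $t$ of length $2^d$ with $f(t)\ge x$. By Fact 3.1, $f(t)$ is at least the density of $t$, so

$$h_d(x)\le x+2^{-d}.\tag{6}$$

Concatenating two strings and using the supermartingale inequality gives, whenever $x\pm\eta\in[0,1]$,

$$h_{d+1}(x)\le\tfrac12\big(h_d(x-\eta)+h_d(x+\eta)\big).\tag{7}$$

In particular, $h_{d+1}\le h_d$.

The *grid* is $p\mathbb Z\cap[0,1]$. A grid point $x$ is *crowded* if at least $D$ pairs of $\mathcal M$ have their midpoint in $[x-p,x)$. These intervals are disjoint, so the set $G$ of crowded points satisfies $|G|\le\varepsilon D^2$.

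Let $x\in[\Delta,1-\Delta]$ be an uncrowded grid point. The $D$ open intervals $(\eta-p,\eta+p)$, for $\eta\in\{0,2p,\dots,2(D-1)p\}$, are disjoint. So one of them contains no value $(b-a)/2$ of a pair $(a,b)\in\mathcal M$ with midpoint in $[x-p,x)$. For this $\eta$ we claim that

$$h_{d+1}(x)\le\tfrac12\big(h_d(x-p-\eta)+h_d(x-p+\eta)\big).\tag{8}$$

Let $t=t_Lt_R$, where $t_L$ and $t_R$ attain the two minima on the right. By (1), $\mathcal M$ contains a pair

$$(a,b)=(x-p-\eta+\alpha,\ x-p+\eta+\alpha'),\qquad\alpha,\alpha'\ge0,$$

whose midpoint is at most $f(t)$. If $f(t)<x$, this midpoint lies in $[x-p,x)$, and

$$\Big|\frac{b-a}2-\eta\Big|\le\frac{\alpha+\alpha'}2<p.$$

This contradicts the choice of $\eta$. So $f(t)\ge x$, which proves (8).

### A.2 A Potential Function

Define

$$F(x)=x+64\varepsilon\big(x-\tfrac12\big)^2+D^{-2}\sum_{g\in G}\min(x,g).$$

On $[0,1]$ the last term lies in $[0,\varepsilon]$, and $F$ has slope at least $\frac12$. Using $\min(x,g)=\frac12(x+g-|x-g|)$ and $64\varepsilon\Delta^2\le p/32$, we obtain for $0\le\eta\le\Delta$

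$$\tfrac12\big(F(x-\eta)+F(x+\eta)\big)\le F(x)+\frac p{32}-\frac1{2D^2}\sum_{g\in G}\max(0,\eta-|x-g|).\tag{9}$$

Let $d_0=k-2J$. Then $d_0\ge k/2$, so $2^{-d_0}\le\varepsilon$. Put $\kappa_j=jp/8-\varepsilon$, so that $\kappa_J=3\varepsilon$. We prove by induction on $j\le J$ that

$$h_{d_0+2j}(x)\le F(x)-\kappa_j\quad\text{for every grid point }x.\tag{10}$$

For $j=0$ this follows from (6). It also follows from (6), for every $j\le J$, when $x\notin[\frac14,\frac34]$, because then $F(x)\ge x+4\varepsilon$.

Assume (10) for some $j<J$. Put $d=d_0+2j$, and let $x\in[\frac14,\frac34]$ be a grid point. All arguments below are grid points within $2\Delta$ of $x$.

*Case 1: some point $x'=x+\eta$ with $\eta\in\{p,2p,\dots,Dp\}$ is uncrowded.* By (8), (9) and the slope bound,

$$h_{d+1}(x')\le F(x'-p)+\frac p{32}-\kappa_j\le F(x')-\frac p2+\frac p{32}-\kappa_j.$$

Apply (7) at depth $d+1$, use $h_{d+1}(x-\eta)\le F(x-\eta)-\kappa_j$, and apply (9) again:

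$$h_{d+2}(x)\le F(x)+\frac p{32}-\frac p4+\frac p{64}-\kappa_j\le F(x)-\kappa_{j+1}.$$

*Case 2: all of $x+p,\dots,x+Dp$ are crowded.* These $D$ points lie within $\Delta/2$ of $x$. By (7) and (9) with $\eta=\Delta$,

$$h_{d+2}(x)\le h_{d+1}(x)\le F(x)+\frac p{32}-\frac{D\cdot\Delta/2}{2D^2}-\kappa_j=F(x)+\frac p{32}-\frac p2-\kappa_j\le F(x)-\kappa_{j+1}.$$

This proves (10).

### A.3 The Contradiction

Since $p\le\varepsilon/2$, there is a grid point $x$ with $\frac12+\varepsilon<x\le\frac12+\frac32\varepsilon$. By (10) with $j=J$,

$$h_k(x)\le x+64\varepsilon\big(x-\tfrac12\big)^2+\varepsilon-3\varepsilon\le\tfrac12-\tfrac\varepsilon2+144\varepsilon^3<\tfrac12.$$

So some string $t$ satisfies the precondition and has $f(t)\ge x>\frac12+\varepsilon$. The initial configuration for $t$ reaches the loop head by non-coin steps, so $f^{\rm in}\ge f(t)$. This contradicts $f^{\rm in}\le\frac12+\varepsilon$. ∎
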